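# Learning Up to the Border: Intersections of Halfspaces with a Margin and a Fallible Membership Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that intersections of $k$ arbitrary halfspaces over $\{0,1\}^n$ are *pac*-learnable in time polynomial in $n$ and $k$ from correctly labeled examples and Boolean membership queries, under any distribution whose positive examples lie at Hamming distance at least $\sqrt n$, times a polylogarithmic factor, from every negative vector. The membership oracle may persistently omit or flip its answers, independently and at rates that vary from point to point, provided it keeps an inverse-polynomial advantage. The exponent $\frac12$ is optimal under cryptographic assumptions: at margin $n^{1/2-\alpha}$, for any fixed $\alpha>0$, even perfect membership queries do not suffice. The same method learns intersections of $k$ halfspaces in $\mathbb R^n$ in polynomial time from a teacher who answers adversarially within distance $r$ of the border, provided the positive examples clear the border by $r$ times a logarithmic factor.

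**Keywords:** concept learning, imperfect teachers, intersections of halfspaces, margins, membership queries, persistent errors, unreliable boundary queries

## 1. Introduction

Suppose a computer is to learn which combinations of projects a firm can undertake. A combination is feasible if it meets many linear constraints, none of which has been written down. The learner has records of past decisions and may consult an experienced manager. The manager judges only real proposals, in which each project is either in or out, so the learner cannot locate a constraint by varying a proposal continuously. The manager also makes mistakes, especially on close calls, and repeats them when asked again. In the learner's favor, the plans approved in the past had some room to spare. How much room makes learning possible?

For intersections of halfspaces over $n$ Boolean attributes, we show that the answer is about $\sqrt n$. Our main result, Theorem 7, gives a polynomial time algorithm for any polynomial number of halfspaces with unrestricted weights. It applies to every distribution whose positive examples remain positive when any $\sqrt n\cdot\mathrm{polylog}$ attributes are changed. Theorem 9 shows that, under cryptographic assumptions, the exponent cannot be lowered even if the teacher is perfect.

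The question arises from Angluin and Slonim (1994). They analyzed a teacher whose failures are spread uniformly at random, and asked for results about a more natural teacher who is least certain near the border of the concept. They named intersections of half-planes as a setting where such a teacher makes sense. We treat two versions of this teacher. On the Boolean cube, the probability of failure may depend on the point in an arbitrary way, within fixed bounds. In Euclidean space, an adversary controls all the answers near the border (Theorem 8).

### 1.1. Related Work

Angluin and Slonim (1994) learn monotone DNF formulas when a constant fraction of the membership queries go unanswered. Bshouty and Eiron (2002) need only an inverse-polynomial fraction to be answered. Persistent wrong answers were studied by Goldman, Kearns, and Schapire (1993). Blum, Chalasani, Goldman, and Slonim (1998) formalize the teacher who is unreliable within distance $r$ of the border. Building on Baum (1991), they learn an intersection of two halfspaces when the examples avoid the unreliable region. Theorem 8 allows polynomially many halfspaces, at the price of a logarithmic factor in the clearance of the positive examples.

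Kwek and Pitt (1998) learn intersections of many halfspaces in polynomial time from perfect queries at real points of high precision; see also Goldberg and Kwek (2000). Such queries are unavailable when the attributes are Boolean. With Boolean queries, Gopalan, Klivans, and Meka (2012) learn functions of a constant number of halfspaces under the uniform distribution. Without a restriction on the distribution, the problem includes learning CNF formulas, for which Angluin and Kharitonov (1995) show that membership queries do not help if one-way functions exist. Alman, Nadimpalli, Patel, and Servedio (2025) obtain quasipolynomial time for the special case of DNF formulas whose terms have equal length.

Margins have mostly been studied without queries. The algorithms of Klivans and Servedio (2008) are efficient only for few halfspaces and large margins. Patel and Vempala (2026) learn polynomially many halfspaces with inverse-polynomial margin in time $2^{\tilde O(\sqrt n)}$. We know of no earlier polynomial time algorithm for the problem solved in Theorem 7, even with a perfect teacher.

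Several of our ingredients are borrowed. Angluin and Slonim compensate for missing answers by examining a small subcube. Angluin, Frazier, and Pitt (1992) combine two negative examples that violate the same clause. Our way of combining vectors is the uniform crossover of genetic algorithms (Syswerda, 1989). Repeated pairing by the pigeonhole principle is the pattern of the sieves of Ajtai, Kumar, and Sivakumar (2001) and Blum, Kalai, and Wasserman (2003). The lower bound joins the signature method of Angluin and Kharitonov to a use of Hadamard matrices similar to that of Charikar, Newman, and Nikolov (2011).

### 1.2. Overview of the Model

We use the model of Valiant (1984) with membership queries. The learner is given $n$, a bound $k$ on the number of halfspaces, and parameters $0<\epsilon,\delta\le\frac12$. It draws correctly labeled examples of the target $h_*$ from an unknown distribution. With probability at least $1-\delta$ it must output a hypothesis whose error under that distribution is at most $\epsilon$.

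A *fallible membership oracle* chooses an answer "yes," "no," or "I don't know" for each vector, independently and once and for all. It has *advantage* $\gamma$, where $0<\gamma\le\frac12$, if there is a number $\theta$ such that

- each negative vector is answered "no" with probability at least $\theta+\gamma$, and
- each positive vector is answered "no" with probability at most $\theta-\gamma$.

The learner knows $\theta$ and $\gamma$, but not the individual probabilities. An oracle that omits each answer with probability at most $p<1$ qualifies with $\theta=\gamma=(1-p)/2$. One that flips each answer with probability at most $\eta<\frac12$ qualifies with $\theta=\frac12$ and $\gamma=\frac12-\eta$.

### 1.3. Discussion of the Model

The margin condition concerns only the positive examples that the distribution can produce. Negative examples may touch the border, and queries may fall anywhere. The condition is a real restriction. For instance, it fails for a balanced target under the uniform distribution. On the other hand, it asks that a positive example survive changes to only a vanishing fraction of its attributes.

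Labeled examples play the role that equivalence queries play for Angluin and Slonim: they are trustworthy, but the learner cannot choose them. Our guarantees are for *pac*-learning, and we do not claim exact identification.

### 1.4. The Importance of Membership Queries

Angluin and Slonim also ask when membership queries give a learner additional power. For intersections of halfspaces, our results locate the transition. Fix a small $\alpha>0$ and grant the cryptographic assumptions of Section 6. At margin $n^{1/2-\alpha}$, polynomial time learning is impossible even with a perfect teacher. At margins from $n^{1/2+\alpha}$ to $n^{1-\alpha}$, it is impossible from examples alone, but becomes possible with a teacher whose answers are only slightly better than coin flips.

## 2. Preliminaries

Except in Section 5, the sample space is $\{0,1\}^n$. We write $\log$ for the binary logarithm. A halfspace that contains the entire cube can be discarded. Any other can be written as a *constraint*

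$$W(x)=\sum_{j=1}^n w_j\ell_j(x)\ \ge\ 1,$$

where $w_j\ge0$ and the literal $\ell_j(x)$ is either $x_j$ or $1-x_j$. A vector is positive if it satisfies all the constraints of $h_*$. We assume that some positive vector exists, since otherwise our algorithm outputs the empty concept and is correct.

The *depth* of a positive vector is its Hamming distance from the nearest negative vector. The *slack* of $x$ in a constraint is

$$\sigma(x)=\frac{W(x)-1}{\|w\|_2},$$

its signed Euclidean distance from the bounding hyperplane. Changing $u$ bits of $x$ changes $\sigma(x)$ by at most $\sqrt u$.

We say that $h_*$ has *certificate size* at most $c$ if, in each constraint, every inclusion-minimal set of literals of total weight at least 1 has at most $c$ members. One may always take $c=n$. For a CNF formula, $c=1$.

The analysis uses the *discounted weight*

$$W_s(x)=\sum_{j=1}^n \frac{w_j}{1+sw_j}\,\ell_j(x),\qquad s\ge0 .$$

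This is an affine function of $x$, and we also evaluate it on $[0,1]^n$. There it is nonincreasing in $s$, with $W_0=W$. For $s>0$, its coefficients have absolute value at most $1/s$.

A *subcube* of dimension $d$ is obtained by fixing all but $d$ coordinates. A *crossover* of $y$ and $y'$ is a random vector that takes each coordinate from $y$ or from $y'$ according to an independent fair coin.

We use the following consequence of Blumer, Ehrenfeucht, Haussler, and Warmuth (1989). There is an absolute constant $c_0$ such that, if $K\ge k$ and

$$M\ \ge\ \frac{c_0}{\epsilon}\Big(nK\log(3K)\log\frac1\epsilon+\log\frac1\delta\Big), \tag{1}$$

then with probability at least $1-\delta/4$, every intersection of at most $K$ halfspaces consistent with $M$ random examples has error at most $\epsilon$. This holds in $\mathbb R^n$ as well as on the cube.

Let

$$\lambda=\log\frac{nk}{\epsilon\delta\gamma}.$$

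We fix a sample size $M=O(kn^2\lambda^3/\epsilon)$ that satisfies (1) with $K=\lceil 2k(n+1)\ln M\rceil+1$. Samples are treated as multisets.

## 3. Using Fallible Membership Queries

If we could sort the negative examples according to the constraints they violate, linear programming would separate each group from the positive examples. We settle for less. We find a large group of negative examples whose *average* is separated from the positive examples. The group is built by repeated doubling, and this section supplies the doubling step.

First we deal with the faults of the oracle. Let $d$ be the least positive integer with

$$2^d\ge\frac{n+\ln(4/\delta)}{\gamma^2}.$$

A $d$-dimensional subcube is *flagged* if at least a $\theta$ fraction of its vectors are answered "no." This can be decided with $2^d$ queries. Call the oracle *reliable* if it flags every $d$-dimensional subcube that is entirely negative, and none that is entirely positive.

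**Lemma 1** *The oracle is reliable with probability at least $1-\delta/4$.*

**Proof:** By Hoeffding's inequality, a given subcube of either kind is misjudged with probability at most $\exp(-2\gamma^2 2^d)\le e^{-2n}\delta/4$. There are at most $3^n$ subcubes. ■

Reliability is the only property of the oracle that we use. It does not let us confirm the label of a single vector. We therefore work with subcubes of dimension at most $d$ that contain a negative vector, and call them *witnesses*. The next procedure tries to make one witness out of two. Let

$$t=\big\lceil 2^{3d+1}\ln(4M^4/\delta)\big\rceil .$$

```
Cross(Q, Q'):
    For each y in Q and each y' in Q'
        Let Δ be the set of coordinates where y and y' differ
        If |Δ| < 2d then Return Q
        Repeat t times
            Draw a crossover z of y and y'
            Draw a uniformly random d-element subset J of Δ
            Let Q'' be the set of vectors that agree with z outside J
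            If Q'' is flagged then Return Q''
        Endrepeat
    Endfor
    Return "fail"
End.
```

**Lemma 2** *Suppose the oracle is reliable and $Q,Q'$ are witnesses. Any subcube returned by* **Cross** *is a witness. If some constraint is violated both by a vector of $Q$ and by a vector of $Q'$, then* **Cross** *fails with probability at most $\delta/(4M^4)$.*

**Proof:** The subcube returned is either $Q$ or is flagged, so it contains a negative vector.

Suppose $y\in Q$ and $y'\in Q'$ both violate the constraint $W\ge1$. If they differ in fewer than $2d$ places, the procedure cannot fail. Otherwise consider one trial for this pair. We may generate $J$ by choosing a random $2d$-element set $I\subseteq\Delta$ and then a random half of $I$. Write $w(A)=\sum_{j\in A}w_j$. Given $I$, fix a set $J_0$ of $d$ coordinates of smallest weight in $I$. The following three events are independent.

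- $J=J_0$. This has probability at least $4^{-d}$.
- $\ell_j(z)=0$ for every $j\in I\setminus J_0$. This has probability $2^{-d}$.
- $\sum_{j\in\Delta\setminus I}w_j\ell_j(z)\le w(\Delta\setminus I)/2$. By symmetry, this has probability at least $\frac12$.

If all three occur, then for every $x\in Q''$ the coordinates in $\Delta$ contribute at most

$$w(J_0)+w(\Delta\setminus I)/2\le w(\Delta)/2$$

to $W(x)$. Outside $\Delta$, the vector $x$ agrees with both $y$ and $y'$. Hence $W(x)\le(W(y)+W(y'))/2<1$, so $Q''$ is entirely negative and is flagged. All $t$ trials fail with probability at most $\exp(-t2^{-3d-1})\le\delta/(4M^4)$. ■

The procedure may also succeed on witnesses that share no violated constraint. This does no harm. We need only that the new witness behaves like the average of the old ones with respect to *every* constraint.

**Lemma 3** *Fix a constraint, vectors $y,y'$, and numbers $s\ge0$ and $\kappa,\Lambda>0$. For a crossover $z$ of $y$ and $y'$, each of the following fails with probability at most $e^{-\Lambda}$:*

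$$W_s(z)\ \ge\ \frac{W_{s+\kappa}(y)+W_{s+\kappa}(y')}{2}-\frac\Lambda\kappa, \tag{2}$$

$$\sigma(z)\ \ge\ \frac{\sigma(y)+\sigma(y')}{2}-\sqrt\Lambda . \tag{3}$$

**Proof:** The values $\ell_j(z)$ are independent bits with means $p_j=(\ell_j(y)+\ell_j(y'))/2$. Put $u_j=w_j/(1+sw_j)$. Since $1-e^{-v}\ge v/(1+v)$ for $v\ge0$,

$$\mathbf E\,e^{-\kappa W_s(z)}=\prod_j\big(1-p_j(1-e^{-\kappa u_j})\big)\le\exp\Big(-\kappa\sum_j\frac{p_ju_j}{1+\kappa u_j}\Big).$$

Now $u_j/(1+\kappa u_j)=w_j/(1+(s+\kappa)w_j)$, so the last sum is the average of $W_{s+\kappa}(y)$ and $W_{s+\kappa}(y')$. Markov's inequality gives the claim for (2).

The claim for (3) follows from Hoeffding's inequality, because the coefficient vector of $\sigma$ has Euclidean norm 1. ■

The loss in (2) does not depend on the weights, however uneven they are. Its price is a larger discount. The next lemma shows that deep examples can afford a large discount.

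**Lemma 4** *Let $S$ be a positive integer and let $h_*$ have certificate size at most $c$. If $v$ is positive with depth greater than $2S$, then every constraint satisfies*

$$W_S(v)\ \ge\ 1+\frac{S}{c+S}.$$

**Proof:** More than $2S$ literals of the constraint are true at $v$, since falsifying all of them gives a negative vector. Set aside the $2S$ heaviest true literals, and let $\tau$ be the smallest weight among them. Falsifying these leaves the vector positive. So the other true literals have total weight at least 1, and each has weight at most $\tau$. Some set of at most $c$ of them has total weight at least 1, and therefore $\tau\ge1/c$.

Each literal set aside contributes at least $\tau/(1+S\tau)$ to $W_S(v)$. Each other true literal contributes at least $w_j/(1+S\tau)$. Thus

$$W_S(v)\ge\frac{2S\tau+1}{1+S\tau}=1+\frac{S\tau}{1+S\tau}\ge1+\frac S{c+S}. \qquad ■$$

## 4. The Learning Algorithm

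A *node* is a pair $(Q,B)$, where $Q$ is a subcube and $B$ is a *block* of negative examples from the sample. The procedure **Merge** starts with one node for each member of a nonempty multiset $U$ of negative examples, and pairs off the nodes in rounds.

```
Merge(U):
    Let List contain the node ({x}, {x}) for each x in U
    While List has more than k nodes do
        Let Next be empty
        For each pair of nodes (Q, B), (Q', B') in List
            If neither is used and Cross(Q, Q') returns a subcube Q'' then
                Mark both nodes used
                Add (Q'', B ∪ B') to Next
            Endif
        Endfor
        Let List = Next
    Endwhile
    Return the block of any node in List (abort if List is empty)
End.
```

The main algorithm repeatedly cuts off the average of a block.

```
Learn-Intersection:
    Draw M examples; let P be the positive ones and U the negative ones
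    If P is empty then output the empty concept and halt
    Let h be the whole sample space
    While U is not empty do
        Let B = Merge(U), and let μ be the average of B
        By linear programming, find a in [-1,1]^n such that
            a·v ≥ a·μ + 1 for all v in P (abort if there is none)
        Intersect h with the halfspace {x : a·x ≥ a·μ + 1}
        Remove from U every example outside h
    Endwhile
    Output h and halt
End.
```

Each new halfspace excludes at least a $1/(n+1)$ fraction of $B$. To see this, note that $a\cdot x-a\cdot\mu$ has mean zero over $B$ and is never less than $-n$. If it is less than 1 on a fraction $\phi$ of $B$, then $0\ge(1-\phi)-n\phi$.

In particular, there are at most $M$ calls to **Merge**. Blocks double in each round, so a call has at most $L=\lfloor\log M\rfloor+1$ rounds. There are thus at most $M^4$ calls to **Cross**, and at most $X=M^44^dt$ crossovers are drawn. These bounds hold on every run.

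The following quantities are used only in the analysis:

$$\Lambda=\ln\frac{4Xk(L+1)}\delta,\qquad H=L^2(\Lambda+2d),\qquad S=\big\lceil2\sqrt{cH}+4H\big\rceil,\qquad\kappa=S/L .$$

Since $L$, $d$ and $\Lambda$ are $O(\lambda)$, we have $H=O(\lambda^3)$ and $S=O(\sqrt c\,\lambda^{3/2}+\lambda^3)$.

Call a run *good* if:

1. the oracle is reliable;
2. **Cross** never fails on two witnesses that contain violators of a common constraint; and
3. every crossover drawn satisfies (3) for every constraint, and satisfies (2) for every constraint and every $s\in\{\kappa,2\kappa,\dots,L\kappa\}$.

Each trial uses fresh coins, so Lemmas 2 and 3 apply conditionally on the oracle and the earlier history. Together with Lemma 1 and a union bound, they show that a run is good with probability at least $1-3\delta/4$. Condition 3 covers rejected crossovers as well as accepted ones. It therefore does not matter how the oracle's answers influence which crossovers are kept.

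**Lemma 5** *In a good run,* **Merge**$(U)$ *does not abort, and returns a block of size at least $|U|/(2k)$.*

**Proof:** By Lemma 2, the subcube of every node is a witness. Assign to each node a constraint violated somewhere in its subcube. Any two nodes left unused at the end of a round were tried together without success, so they have different constraints. Hence at most $k$ nodes are left unused.

Let $N_i$ be the number of nodes after $i$ rounds. If $N_i>k$, then $N_{i+1}\ge(N_i-k)/2>0$. So the list never becomes empty, and $N_{i+1}+k\ge(N_i+k)/2$. If the procedure stops after $q$ rounds, then $2k\ge N_q+k\ge|U|/2^q$. The block returned has size $2^q$. ■

We now come to the main lemma.

**Lemma 6** *Suppose that every member of $P$ has depth greater than $2S$, or that every member of $P$ has slack at least $\sqrt{2H}+1$ in every constraint. In a good run, every linear program in* **Learn-Intersection** *is feasible.*

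**Proof:** The node whose block is returned is the root of a complete binary tree of merges, of height $q\le L-1$. The leaves are the members of $B$. Fix a constraint violated by some vector in the root's subcube. For a subcube $Q$, write $W_s(Q)$ and $\sigma(Q)$ for the minimum values on $Q$.

We claim that if **Cross**$(Q,Q')$ returns $Q''$, then for every $s\in\{\kappa,\dots,L\kappa\}$,

$$W_s(Q'')\ \ge\ \frac{W_{s+\kappa}(Q)+W_{s+\kappa}(Q')}2-\frac{\Lambda+2d}\kappa, \tag{4}$$

and also

$$\sigma(Q'')\ \ge\ \frac{\sigma(Q)+\sigma(Q')}2-\sqrt\Lambda-\sqrt d. \tag{5}$$

Suppose first that $Q''$ was formed from a crossover $z$. All its vectors are within distance $d$ of $z$. Thus $W_s(Q'')\ge W_s(z)-d/\kappa$ and $\sigma(Q'')\ge\sigma(z)-\sqrt d$, and the claim follows from (2) and (3).

Otherwise $Q''=Q$, and every vector of $Q$ is within distance $3d$ of some vector of $Q'$. Thus $W_s(Q')\le W_s(Q)+3d/\kappa$ and $\sigma(Q')\le\sigma(Q)+\sqrt{3d}$. Since $W_{s+\kappa}\le W_s$, the claim follows in this case too.

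Assume the condition on depth. At the root, the minimum of $W_\kappa$ is less than 1. Apply (4) with $s=\kappa$ at the root, with $s=2\kappa$ at its children, and so on down the tree. Each leaf receives weight $2^{-q}$ and discount $(q+1)\kappa\le S$. Since discounted weights are affine,

$$W_S(\mu)\le W_{(q+1)\kappa}(\mu)<1+\frac{q(\Lambda+2d)}\kappa\le1+\frac HS .$$

Our choice of $S$ gives $S^2\ge4cH$ and $S^2\ge4HS$, so $S^2\ge2H(c+S)$. By Lemma 4, every $v\in P$ has $W_S(v)\ge1+2H/S$. Therefore

$$S\,W_S(v)-S\,W_S(\mu)\ge H\ge1 .$$

The coefficient vector of $S\,W_S$ lies in $[-1,1]^n$, so it is a solution.

Assume instead the condition on slack. At the root, the minimum of $\sigma$ is negative. Applying (5) down the tree gives

$$\sigma(\mu)<L(\sqrt\Lambda+\sqrt d)\le\sqrt{2H}.$$

In this case the coefficient vector of $\sigma$ is a solution. ■

**Theorem 7** *There is an absolute constant $C$ with the following property. Let $h_*$ be an intersection of at most $k$ halfspaces over $\{0,1\}^n$ with certificate size at most $c$; the value $c=n$ is always allowed. Let $\lambda=\log(nk/(\epsilon\delta\gamma))$. Suppose the distribution satisfies at least one of these conditions:*

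*(a) every positive example in its support has depth at least $C(\sqrt c\,\lambda^{3/2}+\lambda^3)$;*

*(b) every positive example in its support has slack at least $C\lambda^{3/2}$ in every constraint.*

*Given correctly labeled examples and a fallible membership oracle with advantage $\gamma$,* **Learn-Intersection** *runs in time polynomial in $n$, $k$, $1/\epsilon$, $1/\gamma$ and $\log(1/\delta)$. With probability at least $1-\delta$ it outputs an intersection of $O(kn\lambda)$ halfspaces with error at most $\epsilon$.*

**Proof:** The quantities $M$, $2^d$ and $X$ are polynomial in the stated parameters. The algorithm makes at most $2^dX$ queries and solves at most $M$ linear programs of polynomial size. This gives the time bound.

For large enough $C$, either condition implies the hypothesis of Lemma 6. By Lemmas 5 and 6, a good run does not abort, and each iteration removes at least a $1/(2k(n+1))$ fraction of $U$. So $U$ is empty after at most $K=\lceil2k(n+1)\ln M\rceil+1$ iterations. Every halfspace chosen contains $P$, so the output is consistent with the sample. If $P$ is empty, the output is a single halfspace missing the cube, which is also consistent.

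The run fails to be good with probability at most $3\delta/4$. The guarantee accompanying (1) fails with probability at most $\delta/4$. ■

The algorithm need not know $c$ or which condition holds. For CNF formulas, where $c=1$, condition (a) asks only for depth $C'\lambda^3$ with an absolute constant $C'$.

## 5. Handling Adversarial Errors Near the Border

We now turn to Euclidean space. The target is the set of $x\in\mathbb R^n$ satisfying

$$\sigma_i(x)=a_i\cdot x-b_i\ge0\qquad(1\le i\le k),$$

where $\|a_i\|_2=1$. Let $\sigma_*(x)=\min_i\sigma_i(x)$. For positive $x$, this is the distance to the border.

An *$r$-unreliable oracle* answers correctly when $|\sigma_*(x)|>r$. Its other answers are chosen by an adversary, who may use the entire history and need not be consistent. In particular, the adversary controls every point within distance $r$ of the border. We assume that the examples and $r>0$ are rational, and that $r$ is known.

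A new difficulty is that a point answered "no" may lie slightly inside the target. The midpoint of two such points can then be answered "yes." We add a small random displacement to force a "no," and show that the displacements accumulate slowly.

**Theorem 8** *There is an absolute constant $C$ with the following property. Suppose every positive example $v$ in the support of the distribution has*

$$\sigma_*(v)\ge Cr\log\frac{nk}{\epsilon\delta}.$$

*Then intersections of $k$ halfspaces in $\mathbb R^n$ are pac-learnable from correctly labeled examples and an $r$-unreliable oracle. The time is polynomial in $n$, $k$, $1/\epsilon$, $1/\delta$, and the bit lengths of $r$ and the examples. The hypothesis is an intersection of $O(k\log(nk/(\epsilon\delta)))$ halfspaces.*

**Proof:** Choose a polynomial sample size $M$ satisfying (1) with $K=\lceil4k\ln M\rceil+1$. If the sample has no positive example, output the empty concept. Otherwise fix a positive example $v_0$.

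*Moving the negative examples to the border.* For each negative example $x$, bisect the segment from $v_0$ to $x$. Move the outer endpoint to the midpoint if the answer there is "no," and otherwise move the inner endpoint. The outer endpoint always has $\sigma_*\le r$, and the inner one always has $\sigma_*\ge-r$. Stop when they are within distance $r$, and replace $x$ by the outer endpoint $z$. Then

$$-2r\le\sigma_*(z)\le r. \tag{6}$$

A halfspace that contains $v_0$ and excludes $z$ also excludes $x$. So it suffices to exclude the replacements, and we take them as $U$.

*Merging.* Run **Merge** with points in place of subcubes, and replace **Cross** by the following procedure. Given points $y,y'$, draw a batch of $m=\lceil560kM^4/\delta\rceil$ independent uniform vectors $Z\in\{-1,1\}^n$. For each, query

$$\frac{y+y'}2+6rZ .$$

If fewer than $m/20$ answers are "no," fail. Otherwise choose uniformly among the trials answered "no," and return the point of that trial. The point of every node has $\sigma_*\le r$.

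Call a batch *typical* if, for every $i$,

- at least $m/20$ of its vectors have $a_i\cdot Z\le-\frac12$, and
- the average of $e^{-a_i\cdot Z}$ over the batch is at most 3.

The variable $a_i\cdot Z$ is symmetric, with second moment 1 and fourth moment at most 3. By the Paley–Zygmund inequality, it is at most $-\frac12$ with probability at least $3/32$. Also, $e^{-a_i\cdot Z}$ has mean at most $e^{1/2}<2$ and second moment at most $e^2<8$. By Chebyshev's inequality, the two requirements fail for a given $i$ with probabilities at most $131/m$ and $8/m$. Each iteration below removes at least one example or aborts, so there are at most $M^4$ batches. With probability at least $1-\delta/4$, all are typical.

If $\sigma_i(y)\le r$ and $\sigma_i(y')\le r$, then each $Z$ with $a_i\cdot Z\le-\frac12$ gives a query with $\sigma_i\le-2r$, which must be answered "no." Thus a typical batch makes the call succeed. When all batches are typical, the counting argument of Lemma 5 applies, and **Merge** returns a block $B$ of size at least $|U|/(2k)$.

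*Bounding the displacement.* Fix a call of **Merge**, a point $z\in U$, and an index $i$. Define a process that starts at 1. Whenever the node containing $z$ is merged with chosen vector $Z$, multiply the process by $e^{-a_i\cdot Z}/60$. If an atypical batch is ever drawn, set the process to zero permanently.

Condition on a typical batch and on answers that make the call succeed. The chosen vector is uniform among at least $m/20$ trials, so the conditional mean of $e^{-a_i\cdot Z}$ is at most 60. The process is therefore a nonnegative supermartingale. Its final value exceeds $4kM^2/\delta$ with probability at most $\delta/(4kM^2)$.

Take a union bound over the calls, points and indices. With probability at least $1-\delta/2$, all batches are typical and, for every $i$, the sum of $-a_i\cdot Z$ along the path from any leaf to its root is at most

$$T=(\log M)\ln60+\ln(4kM^2/\delta).$$

Assume this from now on.

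Let $y$ be the point at the root of $B$, and choose $i$ with $\sigma_i(y)\le r$. By induction on the tree, $y$ is the average, over $z\in B$, of $z$ plus $6r$ times the sum of the vectors chosen on its path. So the average $\mu$ of $B$ satisfies

$$\sigma_i(\mu)\le(1+6T)r. \tag{7}$$

*Cutting.* Solve the following linear program in $a$, $b$ and the variables $\xi_z$, aborting if it is infeasible:

$$a\cdot v\ge b\quad(v\in P),\qquad \xi_z\ge\max\{0,\ a\cdot z-b+1\}\quad(z\in B),\qquad\sum_{z\in B}\xi_z\le|B|/2 .$$

Any solution gives a halfspace $a\cdot x\ge b$ that contains $P$ and excludes at least half of $B$.

Since $T=O(\log(nk/(\epsilon\delta)))$, a large enough $C$ ensures that $\sigma_i(v)\ge(4+12T)r$ on $P$. Define $a$ and $b$ by

$$a\cdot x-b+1=\frac{\sigma_i(x)+2r}{(6+12T)r},$$

and let $\xi_z$ be the value of this function at $z$. The function is at least 1 on $P$. On $B$ it is nonnegative by (6), and has mean at most $\frac12$ by (7). So the program is feasible.

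Each iteration thus removes at least a $1/(4k)$ fraction of $U$. After at most $K$ iterations the hypothesis is consistent with the sample, and (1) bounds its error. All the points constructed have polynomial bit length, and the time bound follows. ■

## 6. The Margin Cannot Be Much Smaller

We return to the cube. Say that a distribution has *margin* $R$ if every vector in its support, positive or negative, has the same label as all vectors within Hamming distance $R$.

A *light intersection* of size $s$ is a conjunction of at most $s$ inequalities $u\cdot z\ge b$ over $\{0,1\}^s$, with $u$ and $b$ integral and $\|u\|_1\le s$. Any polynomial bounds on the number of inequalities and their weights reduce to this form by adding dummy variables. In particular, light intersections include CNF formulas. Klivans and Sherstov (2009) show that a polynomial time *pac*-learning algorithm for such intersections, using examples alone, would solve the $\tilde O(n^{1.5})$-unique shortest vector problem for $n$-dimensional lattices in polynomial time.

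The assumptions mentioned in the introduction are that this lattice problem is intractable, and that there are one-way functions secure against polynomial-size circuits. The second assumption yields a signature scheme, with deterministic stateless signing, that such circuits cannot existentially forge under a chosen-message attack (Rompel, 1990; Goldreich, 2004).

**Theorem 9** *Fix $0<\alpha<\frac12$. Consider polynomial time algorithms for pac-learning intersections of at most $3n$ halfspaces over $\{0,1\}^n$, using any polynomially evaluable hypotheses. Each of the following implies that light intersections are pac-learnable in polynomial time from examples alone, under all distributions.*

*(a) There are one-way functions secure against polynomial-size circuits, and some such algorithm, using a perfect membership oracle, succeeds whenever the distribution has margin $n^{1/2-\alpha}$ and its positive examples have slack at least $n^{-\alpha}$ in every constraint.*

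*(b) Some such algorithm, using no membership queries, succeeds whenever the distribution has margin $n^{1-\alpha}$.*

**Proof:** Let $g$ be an unknown light intersection of size $s$. By padding, assume that $s$ is sufficiently large and at least $\max\{1/\epsilon,2/\delta\}$. We first prove (a).

*Signing the examples.* Generate signature keys with security parameter $s$. By introducing a variable for each gate, express the verification circuit as a 3-CNF formula $\Phi$ on $N\ge s$ variables, with $N$ polynomial in $s$. Its satisfying assignments consist of a message $z\in\{0,1\}^s$, a valid signature of $z$, and the resulting gate values. Put

$$G(v)=g(z)\wedge\Phi(v),$$

where $z$ is the message part of $v$. This is a conjunction of polynomially many integral inequalities $u\cdot v\ge b$ with $\|u\|_1\le s$.

*Creating a margin.* Let $D$ be the least power of 4 that is at least the number of these inequalities and satisfies $D^\alpha\ge4s\sqrt N$. It is polynomial in $s$. Put $n=ND$, and divide $x\in\{0,1\}^n$ into segments $x^1,\dots,x^N$ of length $D$. Let $m_j(x)$ be the fraction of 1's in $x^j$. Take a $D\times D$ Hadamard matrix whose first row is all 1's, and put $R=\sqrt D/(4s)$. Define $h_*$ by the following inequalities:

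$$|\chi\cdot x^j|\le R\quad\text{for every $j$ and every row $\chi$ other than the first,} \tag{8}$$

$$u\cdot m(x)\ge b-\tfrac12\quad\text{for every inequality $u\cdot v\ge b$ of $G$.} \tag{9}$$

These are at most $3n$ halfspaces.

Suppose $x$ satisfies (8). By orthogonality, the sum of $(\chi\cdot x^j)^2$ over all rows is $D^2m_j$. The first row contributes $D^2m_j^2$. Hence $D^2m_j(1-m_j)\le DR^2$, that is,

$$m_j(1-m_j)\le\frac1{16s^2}.$$

Thus $m_j$ is within $1/(8s^2)$ of a bit $v_j(x)$, and $|u\cdot m(x)-u\cdot v(x)|<\frac12$ for each inequality of $G$. By integrality,

$$h_*(x)=G(v(x))\quad\text{whenever $x$ satisfies (8).} \tag{10}$$

Encode $z$ as $e(z)\in\{0,1\}^n$ by signing it, computing the gate values, and repeating each of the $N$ bits $D$ times. The left sides of (8) vanish at $e(z)$, and $h_*(e(z))=g(z)$. Changing at most $R$ bits preserves both (8) and the decoded vector $v$. By (10), every distribution on encoded vectors has margin $R$, and $R\ge n^{1/2-\alpha}$ by the choice of $D$. A positive encoded vector has slack $1/(4s)$ in (8) and at least $\sqrt D/(2s)$ in (9). Both are at least $n^{-\alpha}$.

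*Simulating the teacher.* Run the assumed learner, with accuracy and confidence parameters $1/s$, on the encodings of labeled examples of $g$. Answer a query $x$ with "no" if (8) fails or $\Phi(v(x))$ is false. Otherwise $v(x)$ contains a validly signed message $z$. If $z$ has already appeared as an example, answer with its label. If it has not, abort. By (10), every answer given is correct.

An abort produces a forged signature. Suppose that, for infinitely many $s$, some target and distribution caused an abort with probability at least $1/s$. The labeled examples of $g$ are independent of the keys. By averaging, we could fix a sequence of them that preserves this probability and build it into a polynomial-size circuit. With access to a signing oracle, this circuit would break the signature scheme. So for all large $s$, the probability of an abort is less than $1/s$.

With probability at least $1-2/s$, the learner therefore returns a hypothesis $h$ with error at most $1/s$ on encoded examples. The function $z\mapsto h(e(z))$ has the same error for $g$. This proves (a).

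For (b), omit the signatures and the inequalities (8). Thus $G=g$ and $n=sD$, where we now choose a polynomially bounded $D$ with $D^\alpha\ge4s^2$. Changing at most $D/(4s)$ bits moves each left side of (9) by at most $\frac14$. Every encoded distribution therefore has margin $D/(4s)\ge n^{1-\alpha}$, and there are no queries to simulate. ■

## 7. Future Directions

Under the stated assumptions, Theorems 7 and 9 determine the exponent of the necessary margin, but not its lower-order factors. A single crossover has fluctuations of order $\sqrt{\log k}$ in slack, while our analysis pays again in every round. Is a Hamming margin of order $\sqrt{n\log(nk)}$ enough?

Our algorithms compress a sample and rely on later examples coming from the same distribution. We do not know whether a polynomial mistake bound is possible when an adversary chooses the examples subject to the margin. It would also be useful to allow noise in the labels of the random examples.

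Finally, our two kinds of teacher live in different spaces. On the cube the faults are independent, while in $\mathbb R^n$ they may be adversarial near the border. The displacement used in Section 5 leaves the cube. Can a Boolean substitute be found when the negative examples also have a margin?

## References

Ajtai, M., Kumar, R., & Sivakumar, D. (2001). A sieve algorithm for the shortest lattice vector problem. In *Proceedings of the Thirty-Third Annual ACM Symposium on Theory of Computing* (pp. 601–610).

Alman, J., Nadimpalli, S., Patel, S., & Servedio, R. (2025). DNF learning via locally mixing random walks. arXiv:2505.18839.

Angluin, D., Frazier, M., & Pitt, L. (1992). Learning conjunctions of Horn clauses. *Machine Learning, 9*, 147–164.

Angluin, D., & Kharitonov, M. (1995). When won't membership queries help? *Journal of Computer and System Sciences, 50*, 336–355.

Angluin, D., & Slonim, D. (1994). Randomly fallible teachers: Learning monotone DNF with an incomplete membership oracle. *Machine Learning, 14*, 7–26.

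Baum, E. (1991). Neural net algorithms that learn in polynomial time from examples and queries. *IEEE Transactions on Neural Networks, 2*, 5–19.

Blum, A., Chalasani, P., Goldman, S., & Slonim, D. (1998). Learning with unreliable boundary queries. *Journal of Computer and System Sciences, 56*, 209–222.

Blum, A., Kalai, A., & Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *JACM, 50*, 506–519.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *JACM, 36*, 929–965.

Bshouty, N., & Eiron, N. (2002). Learning monotone DNF from a teacher that almost does not answer membership queries. *Journal of Machine Learning Research, 3*, 49–57.

Charikar, M., Newman, A., & Nikolov, A. (2011). Tight hardness results for minimizing discrepancy. In *Proceedings of the Twenty-Second Annual ACM-SIAM Symposium on Discrete Algorithms* (pp. 1607–1614).

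Goldberg, P., & Kwek, S. (2000). The precision of query points as a resource for learning convex polytopes with membership queries. In *Proceedings of the Thirteenth Annual Conference on Computational Learning Theory*.

Goldman, S., Kearns, M., & Schapire, R. (1993). Exact identification of read-once formulas using fixed points of amplification functions. *SIAM Journal on Computing, 22*, 705–726.

Goldreich, O. (2004). *Foundations of Cryptography, Volume II: Basic Applications.* Cambridge University Press.

Gopalan, P., Klivans, A., & Meka, R. (2012). Learning functions of halfspaces using prefix covers. In *Proceedings of the Twenty-Fifth Annual Conference on Learning Theory*.

Klivans, A., & Servedio, R. (2008). Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences, 74*, 35–48.

Klivans, A., & Sherstov, A. (2009). Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences, 75*, 2–12.

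Kwek, S., & Pitt, L. (1998). PAC learning intersections of halfspaces with membership queries. *Algorithmica, 22*, 53–75.

Patel, S., & Vempala, S. (2026). Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.

Rompel, J. (1990). One-way functions are necessary and sufficient for secure signatures. In *Proceedings of the Twenty-Second Annual ACM Symposium on Theory of Computing* (pp. 387–394).

Syswerda, G. (1989). Uniform crossover in genetic algorithms. In *Proceedings of the Third International Conference on Genetic Algorithms* (pp. 2–9).

Valiant, L. (1984). A theory of the learnable. *CACM, 27*, 1134–1142.
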